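# On a Composition of Independence Systems and Three Intervals

Claude

*Autonomous unpublished manuscript*

**Abstract.** Euler and Mahjoub composed two independence systems along a common circuit $C=S\cup T$. They assume that both systems have an exchange property with respect to $C$ and that every other circuit meets $C$ in $S$, in $T$, or not at all. Their main theorem describes the polytope of the composition by the inequalities of the two pieces together with certain "mixed" inequalities. We give a short, self-contained proof under the same assumptions. To every point we assign three intervals of the real line, which have a common element exactly when the point lies in the polytope. The three pairwise intersections correspond to the inequalities of the first piece, those of the second piece, and the mixed ones.

## 1. Introduction

An *independence system* $(E,\mathscr I)$ is a nonempty family $\mathscr I$ of subsets of a finite set $E$ that is closed under taking subsets. Its *circuits* are the minimal subsets of $E$ outside $\mathscr I$, and it is *normal* if all singletons belong to $\mathscr I$. For any family $\mathscr F$ of subsets of $E$, let $P(\mathscr F)$ be the convex hull of the incidence vectors $\chi^X$, $X\in\mathscr F$. We write $x(X)$ for $\sum_{e\in X}x_e$. The *trivial* inequalities $0\le x_e\le 1$ and the *circuit* inequalities $x(D)\le |D|-1$, $D$ a circuit, are valid for $P(\mathscr I)$. When they describe it, the system is called *linearly relaxable*.

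One way to find a linear description of such a polytope is to assemble it from descriptions of smaller ones. This was done for bipartite subgraphs by Fonlupt, Mahjoub, and Uhry [8] and for acyclic subdigraphs by Barahona, Fonlupt, and Mahjoub [3]. Euler and Mahjoub [7] found a common setting, in which two normal independence systems satisfying conditions (1) and (2) below are composed along a circuit. Their main result [7, Theorem (3.22) and Corollary (3.24)] describes the polytope of this composition. Its proof uses nine lemmas, two auxiliary independence systems, sequential lifting, and a case analysis of a fractional extreme point. We are not aware of another proof of the general theorem.

Our proof starts from the observation that the composed system is the union of two Cartesian products with three factors each, one factor living on the common circuit itself. The factors interact only through the weight $\lambda$ that a convex combination gives to the first product. Each factor confines $\lambda$ to an interval, and three intervals have a common point as soon as every two of them do. This gives the validity and the sufficiency of the inequalities at once. It also gives the special form of the inequalities of the pieces. No auxiliary system, lifting, or analysis of extreme points is needed.

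The convexity tools are classical. Describing the convex hull of a union by means of a multiplier is the method of Balas [1], and the polytopes $R_k$ below are Cayley embeddings (cf. Vielma [11]). Lemma (3.1) is an elementary case of the gluing principle of Chvátal [5] and Margot [10] (cf. Conforti and Pashkovich [6]). Gluing followed by projection was used by Barahona and Mahjoub [4]. Pairwise sums of inequalities also arise for unions of polytopes in disjoint spaces (cf. Balas *et al.* [2] and Kolman and Tiwary [9, Lemma 3]). Finally, our Lemma (2.1) sharpens [7, Lemma (2.3)], and its two alternatives occur for optimal bases in [7, Section 4]. None of these results is assumed below.

Section 2 defines the composition and establishes its product structure. Section 3 proves the theorem and its corollaries. The last section contains an example and comments on scope.

## 2. The Composition as a Union of Two Products

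Let $(E_1,\mathscr I_1)$ and $(E_2,\mathscr I_2)$ be normal independence systems with circuit families $\mathscr C_1$ and $\mathscr C_2$. We take the identification of the two distinguished circuits as already carried out. Thus $C=E_1\cap E_2$ is a circuit of both systems, and it is partitioned into nonempty sets $S$ and $T$. The hypotheses of [7] are that, for $k=1,2$,

$$\text{if } D,D'\in\mathscr C_k,\ D\cap C=S,\ D'\cap C=T,\text{ then }(D\cup D')\setminus C\text{ contains a member of }\mathscr C_k;\tag{1}$$

$$D\cap C\in\{\varnothing,S,T\}\quad\text{for every }D\in\mathscr C_k\setminus\{C\}.\tag{2}$$

Condition (1) is the *exchange property*. A *mixed circuit* is a set $(D_1\cup D_2)\setminus C$, where $D_1\in\mathscr C_1$, $D_2\in\mathscr C_2$, and one of $D_1,D_2$ meets $C$ in $S$ and the other in $T$. Let $\mathscr C_3$ consist of $\mathscr C_1$, $\mathscr C_2$, and the mixed circuits. The *composition* $(E_3,\mathscr I_3)$ has ground set $E_3=E_1\cup E_2$, and its independent sets are those containing no member of $\mathscr C_3$.

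We split $E_3$ into the blocks $F_0=C$, $F_1=E_1\setminus C$, $F_2=E_2\setminus C$ and define two families on each block:

$$\begin{aligned}
\mathscr A_0&=\{X\subseteq C: T\nsubseteq X\}, & \mathscr B_0&=\{X\subseteq C: S\nsubseteq X\},\\
\mathscr A_k&=\{X\subseteq F_k: X\cup S\in\mathscr I_k\}, & \mathscr B_k&=\{X\subseteq F_k: X\cup T\in\mathscr I_k\}\qquad(k=1,2).
\end{aligned}$$

All six families contain $\varnothing$, since $S$ and $T$ are nonempty proper subsets of the circuit $C$. We identify a set with the tuple of its intersections with the blocks.

**Lemma (2.1).** *We have*

$$\mathscr I_3=(\mathscr A_0\times\mathscr A_1\times\mathscr A_2)\cup(\mathscr B_0\times\mathscr B_1\times\mathscr B_2),$$

*and $\mathscr I_k=(\mathscr A_0\times\mathscr A_k)\cup(\mathscr B_0\times\mathscr B_k)$ for $k=1,2$.*

*Proof.* Let $I\in\mathscr A_0\times\mathscr A_1\times\mathscr A_2$. A circuit of $\mathscr C_k$ inside $I$ could not contain $T$, so by (2) it would lie in the independent set $(I\cap F_k)\cup S$. If $I$ contained a mixed circuit, then the constituent $D_k$ that meets $C$ in $S$ would likewise lie in $(I\cap F_k)\cup S$. Both are impossible, so $I\in\mathscr I_3$. The second product is symmetric.

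Conversely, suppose that $I\in\mathscr I_3$ belongs to neither product, say $I\cap F_j\notin\mathscr A_j$ and $I\cap F_k\notin\mathscr B_k$. If $j=0$, then $T\subseteq I$. If $j\ne0$, then $(I\cap F_j)\cup S$ contains some $D\in\mathscr C_j$, and $D\cap C=S$ by (2), because $D\nsubseteq I$. In the same way, either $k=0$ and $S\subseteq I$, or some $D'\in\mathscr C_k$ has $D'\cap C=T$ and $D'\setminus C\subseteq I$. Hence $I$ contains

- $C$, if $j=k=0$;
- $D$ or $D'$, if exactly one of $j,k$ is $0$;
- $(D\cup D')\setminus C$, if neither is $0$.

The last set contains a circuit by (1) when $j=k$, and it is a mixed circuit when $j\ne k$. Each case contradicts $I\in\mathscr I_3$.

Finally, every circuit of $\mathscr C_2$ other than $C$ meets $F_2$, and hence so does every mixed circuit. Therefore $\mathscr I_1=\{I\in\mathscr I_3: I\cap F_2=\varnothing\}$. This gives the formula for $\mathscr I_1$, and that for $\mathscr I_2$ is symmetric. ∎

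## 3. Composing the Polyhedra by Means of Intervals

Write $x\in\mathbb R^{E_3}$ as $(x^0,x^1,x^2)$ with $x^k\in\mathbb R^{F_k}$. For $k=0,1,2$ and $y\in\mathbb R^{F_k}$ put

$$\Lambda_k(y)=\{\lambda\in[0,1]:\ y\in\lambda P(\mathscr A_k)+(1-\lambda)P(\mathscr B_k)\}.$$

Equivalently, $\Lambda_k(y)$ is the set of all $\lambda$ for which $(y,\lambda)$ lies in the polytope

$$R_k=\operatorname{conv}\big((P(\mathscr A_k)\times\{1\})\cup(P(\mathscr B_k)\times\{0\})\big).$$

So $\Lambda_k(y)$ is a closed interval, possibly empty. When $x$ is given, we write $\Lambda_k$ for $\Lambda_k(x^k)$.

**Lemma (3.1).** *A point $x$ lies in $P(\mathscr I_3)$ iff $\Lambda_0\cap\Lambda_1\cap\Lambda_2\ne\varnothing$. For $k=1,2$, the point $(x^0,x^k)$ lies in $P(\mathscr I_k)$ iff $\Lambda_0\cap\Lambda_k\ne\varnothing$.*

*Proof.* The convex hull of a product is the product of the convex hulls. By Lemma (2.1), therefore, $x\in P(\mathscr I_3)$ iff

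$$x\in\lambda\prod_{k=0}^2P(\mathscr A_k)+(1-\lambda)\prod_{k=0}^2P(\mathscr B_k)$$

for some $\lambda\in[0,1]$. Read block by block, this says that $\lambda$ lies in all three intervals. The second assertion is the same argument with two blocks. ∎

The interval belonging to the common circuit can be written down explicitly.

**Lemma (3.2).** *Let $z\in\mathbb R^C$ and $\lambda\in[0,1]$. Then $\lambda\in\Lambda_0(z)$ iff $z\in[0,1]^C$ and*

$$z(S)-|S|+1\ \le\ \lambda\ \le\ |T|-z(T).\tag{3.3}$$

*Proof.* The conditions are necessary, because $P(\mathscr A_0)$ and $P(\mathscr B_0)$ lie in the unit cube and satisfy $z(T)\le|T|-1$ and $z(S)\le|S|-1$, respectively.

For the converse, the set $\lambda P(\mathscr A_0)+(1-\lambda)P(\mathscr B_0)$ is convex and closed under replacing a coordinate by $0$. It thus contains every nonnegative vector below one of its members. So we may increase $z$ within the cube until both inequalities of (3.3) are equations. The numbers $1-z_e$ then add up to $\lambda$ over $T$ and to $1-\lambda$ over $S$, and

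$$z=\sum_{e\in C}(1-z_e)\,\chi^{C\setminus\{e\}}.$$

As $C\setminus\{e\}$ is in $\mathscr A_0$ for $e\in T$ and in $\mathscr B_0$ for $e\in S$, we get $\lambda\in\Lambda_0(z)$. ∎

For $k=1,2$, call a finite linear system describing $P(\mathscr I_k)$ *standard* if it consists of the trivial inequalities, the inequality $x(C)\le|C|-1$, and inequalities of the forms

$$a\,x^k+x(S)\le\alpha,\tag{3.4}$$

$$b\,x^k+x(T)\le\beta,\tag{3.5}$$

$$c\,x^k\le\gamma,\tag{3.6}$$

where $a,b,c$ are row vectors indexed by $F_k$. This is the form of the systems (3.3)–(3.7) and (3.8)–(3.12) of [7]. The next lemma is needed only to show that requiring this form is no restriction.

**Lemma (3.7).** *For $k=1,2$, the polytope $P(\mathscr I_k)$ has a standard system. In particular, its facet-defining inequalities, suitably scaled, form one together with the trivial inequalities and $x(C)\le|C|-1$.*

*Proof.* Take a finite linear description of $R_k$. After scaling, each of its inequalities is either of the form (3.6), or a lower bound $\ell(x^k)\le\lambda$, or an upper bound $\lambda\le u(x^k)$, with $\ell$ and $u$ affine. Add the two bounds (3.3) for $z=x^0$. By Lemmas (3.1) and (3.2), $(x^0,x^k)\in P(\mathscr I_k)$ iff $x^0\in[0,1]^C$, the inequalities without $\lambda$ hold, and no lower bound exceeds an upper bound. The comparisons are

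$$\begin{aligned}
x(S)-|S|+1&\le u(x^k), &\qquad \ell(x^k)&\le|T|-x(T),\\
\ell(x^k)&\le u(x^k), & x(S)-|S|+1&\le|T|-x(T).
\end{aligned}$$

These are, in turn, of the forms (3.4), (3.5), (3.6), and $x(C)\le|C|-1$. Adding the remaining trivial inequalities gives a standard system. By normality $P(\mathscr I_k)$ is full-dimensional, so this system contains a positive multiple of every facet-defining inequality. ∎

From now on, let $\Sigma_1$ and $\Sigma_2$ be arbitrary standard systems for $P(\mathscr I_1)$ and $P(\mathscr I_2)$.

**Definition (3.8)** (cf. [7]). Let $\{j,k\}=\{1,2\}$. An inequality $a\,x^j+x(S)\le\alpha$ of $\Sigma_j$ and an inequality $b\,x^k+x(T)\le\beta$ of $\Sigma_k$ give the *mixed inequality*

$$a\,x^j+b\,x^k\le\alpha+\beta-(|C|-1).$$

We can now prove the composition theorem [7, Corollary (3.24)].

**Theorem (3.9).** *Under conditions* (1) *and* (2), *the polytope $P(\mathscr I_3)$ is described by the standard systems $\Sigma_1$, $\Sigma_2$ and all their mixed inequalities.*

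*Proof.* Closed intervals that meet pairwise have a common point, namely the largest left endpoint (Helly's theorem on the line). By Lemma (3.1), then, $x\in P(\mathscr I_3)$ iff $x$ satisfies $\Sigma_1$ and $\Sigma_2$ and $\Lambda_1\cap\Lambda_2\ne\varnothing$. So let $x$ satisfy $\Sigma_1$ and $\Sigma_2$, which makes $\Lambda_1$ and $\Lambda_2$ nonempty. We must show that these two intervals meet iff $x$ satisfies the mixed inequalities.

Given $\lambda\in[0,1]$, choose $z\in[0,1]^C$ with $z(S)=|S|-1+\lambda$ and $z(T)=|T|-\lambda$. Then $\Lambda_0(z)=\{\lambda\}$ by Lemma (3.2). Hence, by Lemma (3.1), $\lambda\in\Lambda_k$ iff $(z,x^k)$ satisfies $\Sigma_k$. This point satisfies the trivial inequalities, the circuit inequality of $C$, and the inequalities (3.6). Therefore $\Lambda_k$ is cut out of $[0,1]$ by the bounds

$$\lambda\le\alpha-a\,x^k-|S|+1,\qquad\qquad\lambda\ge b\,x^k-\beta+|T|,\tag{3.10}$$

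one for each inequality (3.4), respectively (3.5), of $\Sigma_k$.

Now $\Lambda_1$ and $\Lambda_2$ meet iff none of their lower bounds exceeds any of their upper bounds. Since both intervals are nonempty, this is automatic for two bounds of the same interval, and so also for comparisons with the common bounds $0$ and $1$. What remains is

$$b\,x^k-\beta+|T|\ \le\ \alpha-a\,x^j-|S|+1\qquad(\{j,k\}=\{1,2\}),$$

and these are exactly the mixed inequalities. ∎

In [7] the theorem is deduced from the descriptions of two auxiliary polytopes, given there in Theorem (3.22) and Corollary (3.23). Here those descriptions follow from the theorem.

**Corollary (3.11).** *Let $\mathscr I^*$ consist of the subsets of $E_3$ containing no member of $\{D\in\mathscr C_3:T\nsubseteq D\}$. Then $P(\mathscr I^*)$ is described by the trivial inequalities, the inequalities* (3.4) *and* (3.6) *of $\Sigma_1$ and $\Sigma_2$, the mixed inequalities, and*

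$$\begin{gathered}a\,x^k\le\alpha-(|S|-1),\qquad b\,x^k\le\beta-(|T|-1),\\ (a+b)\,x^k\le\alpha+\beta-(|C|-1),\end{gathered}\tag{3.12}$$

*where $k=1,2$ and $(a,\alpha)$, $(b,\beta)$ run through the inequalities* (3.4), (3.5) *of $\Sigma_k$. The same holds with the roles of $S$ and $T$ exchanged.*

*Proof.* By (2), a member of $\mathscr C_3$ that does not contain $T$ is disjoint from $T$. So $I\in\mathscr I^*$ iff $I\setminus T\in\mathscr I_3$. Thus a point $x$ of the unit cube lies in $P(\mathscr I^*)$ iff $\bar x\in P(\mathscr I_3)$, where $\bar x$ arises from $x$ by setting the coordinates in $T$ to $0$.

If $\bar x\in P(\mathscr I_3)$, then the bounds (3.10) have a solution in $[0,1]$, which gives (3.12). The other listed inequalities hold by Theorem (3.9). Conversely, let $x$ satisfy the listed inequalities. Then so does $\bar x$. Since $|T|\ge1$, the point $\bar x$ also satisfies the circuit inequality of $C$ and, by the second part of (3.12), all inequalities (3.5). Theorem (3.9) gives $\bar x\in P(\mathscr I_3)$. ∎

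We also recover [7, Corollary (3.25)].

**Corollary (3.13).** *If $(E_1,\mathscr I_1)$ and $(E_2,\mathscr I_2)$ satisfy* (1) *and* (2) *and are linearly relaxable, then their composition is linearly relaxable.*

*Proof.* By (2), the trivial and circuit inequalities of each piece form a standard system. Suppose $D_1$ and $D_2$ give the mixed circuit $D$. Then $|D|=|D_1|+|D_2|-|C|$, so their circuit inequalities mix to $x(D)\le|D|-1$. ∎

## 4. Final Remarks

A small example shows the whole mechanism. Let $S=\{s\}$ and $T=\{t\}$, and let the two pieces be the stable set systems of the paths $u,s,t$ and $s,t,v$. Their composition is the stable set system of the 4-cycle $u,s,t,v$. For $x$ in the unit cube,

$$\Lambda_0=[x_s,\,1-x_t],\qquad\Lambda_1=[0,\,1-x_u],\qquad\Lambda_2=[x_v,\,1].$$

The first interval is nonempty iff $x_s+x_t\le1$. In that case the three pairwise intersections are nonempty iff $x_s+x_u\le1$, $x_t+x_v\le1$, and $x_u+x_v\le1$, respectively. The last of these is the mixed inequality.

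In the proof of Theorem (3.9), conditions (1) and (2) enter only through Lemma (2.1). The systems $\Sigma_1$ and $\Sigma_2$ need not be minimal, and their coefficients may have any sign.

We have dealt with the polyhedral composition theorem of [7] and its corollaries. That paper also gives an optimization algorithm and an application to $K_3$-covers, and it announces results on minimal and totally dual integral systems. These are separate from the theorem and are not treated here.

## References

1. E. Balas, Disjunctive programming: Properties of the convex hull of feasible points, *Discrete Appl. Math.* **89** (1998), 3–44.
2. E. Balas, A. Bockmayr, N. Pisaruk, and L. Wolsey, On unions and dominants of polytopes, *Math. Programming* **99** (2004), 223–239.
3. F. Barahona, J. Fonlupt, and A. R. Mahjoub, Compositions of graphs and polyhedra IV: Acyclic spanning subgraphs, *SIAM J. Discrete Math.* **7** (1994), 390–402.
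4. F. Barahona and A. R. Mahjoub, Compositions of graphs and polyhedra I: Balanced induced subgraphs and acyclic subgraphs, *SIAM J. Discrete Math.* **7** (1994), 344–358.
5. V. Chvátal, On certain polytopes associated with graphs, *J. Combin. Theory Ser. B* **18** (1975), 138–154.
6. M. Conforti and K. Pashkovich, The projected faces property and polyhedral relations, arXiv:1305.3782.
7. R. Euler and A. R. Mahjoub, On a composition of independence systems by circuit identification, *J. Combin. Theory Ser. B* **53** (1991), 235–259.
8. J. Fonlupt, A. R. Mahjoub, and J. P. Uhry, Compositions in the bipartite subgraph polytope, *Discrete Math.* **105** (1992), 73–91.
9. P. Kolman and H. R. Tiwary, Bond polytope under vertex- and edge-sums, arXiv:2601.11119.
10. F. Margot, "Composition de polytopes combinatoires: une approche par projection," Thesis, École Polytechnique Fédérale de Lausanne, 1994.
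11. J. P. Vielma, Embedding formulations and complexity for unions of polyhedra, arXiv:1506.01417.
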